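# Sample Average Approximations Attain the Distribution-Free Minimax Exponent for Optimal Values of Bounded Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing an expectation by a sample average is the standard way to approximate a stochastic optimization problem. We determine how much any other use of the data can gain. The objective is a lower semicontinuous function, bounded below, plus the expectation of a bounded lower semicontinuous integrand on a complete separable metric space. Errors are worst-case over all probability distributions, and estimators may be tailored to the problem. For every such problem, the optimal value of the sample average approximation converges with the minimax exponent. More precisely, if some estimator has error $O((m\log m)^{-a})$ from $m$ observations, where $0<a<1/2$, then sample averages have error $O(\nu^{-a})$ from $\nu$ observations. A gain of this logarithm does occur. The answer is different for the Attouch-Wets distance. If some estimator reaches accuracy $\varepsilon$ from $m\ge1/\varepsilon$ observations, then sample averages reach accuracy $O(\varepsilon)$ from $\varepsilon^{-1}m\log m$ observations. We construct problems on the unit interval for which this whole factor is needed.

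**Keywords:** sample average approximation, epi-convergence, Attouch-Wets distance, optimal value, minimax estimation, moment matching, rate of convergence.

## 1 Introduction

The probability distribution in a stochastic optimization problem is often known only through a sample. One then solves the sample average approximation (SAA), in which the empirical distribution takes its place. Royset [17] showed that, on general metric spaces, the Attouch-Wets (aw) distance between two problems controls the errors in optimal values and near-optimal solutions. This leaves open whether SAA is a good approximation to begin with. Its optimal value is biased downward [12], severely so in infinite dimensions, and smoothing or bias correction might conceivably do far better.

In this paper, we settle that question for problems with bounded random costs, with errors measured in the worst case over all distributions. The comparison is made problem by problem and needs no convexity, continuity, or entropy condition. For optimal values, no estimator improves the exponent in the rate of convergence of SAA. At rates $\nu^{-a}$ with $0<a<1/2$, the largest possible gain is one logarithm in the sample size (Theorems 5.2 and 5.3). In the aw-distance, the largest possible gain is one logarithm and one power of the accuracy (Theorems 4.1 and 6.1).

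Almost sure epi-convergence of SAA holds under minimal assumptions [1]. Rates are obtained under further conditions, such as bounded entropy or definability [20, 18, 13], and lower bounds are available for particular classes of problems [6]. The closest general result is due to Shalev-Shwartz, Shamir, Srebro, and Sridharan [19]. They show that the existence of a uniformly consistent decision rule forces uniform consistency of SAA optimal values. Their argument avoids repetitions in a resample and therefore squares the sample size. It also yields the qualitative statement in Corollary 4.2(i). Our contribution is the sharp quantitative comparison with arbitrary estimators.

We use moment matching, a technique developed for particular functionals in [10, 4, 16, 21, 8, 23]. That literature also discovered that good estimators can perform as if the sample size were $m\log m$. For continuous properties that are invariant under relabeling of a finite sample space, P. Valiant [22] proved that one canonical test is optimal up to a subpolynomial factor. Near-optimality of empirical estimates is also known for Wasserstein distances and certain integral probability metrics [14, 11].

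Two ideas let us dispense with symmetry and special structure. First, we draw the atoms of the hard distributions from the very distribution at which SAA is being analyzed. Second, we use the concavity of the optimal value in the distribution. After small corrections, an empirical distribution with $\nu$ points can be imitated by an equal mixture of the true distribution and an empirical distribution with $\nu/4$ points. The bias of this mixture is at most half the bias at sample size $\nu/4$. This gives a contraction at every power rate slower than $\nu^{-1/2}$.

The hard distributions have atoms, so the results do not cover models restricted to smooth densities. We also make no claim that SAA *decisions* have minimax optimality gaps, which can fail [19].

Section 2 fixes the setting and Section 3 constructs the hard distributions. Section 4 treats the aw-distance and near-optimal solutions, and Section 5 treats optimal values. Section 6 shows that the estimate of Section 4 is sharp.

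## 2 Background

Let $(X,d)$ and $\Xi$ be complete separable metric spaces, and let $\mathcal P$ be the set of Borel probability measures on $\Xi$. We write $\text{lsc-fcns}(X)$ for the extended real-valued lower semicontinuous (lsc) functions on $X$ that are not identically $\infty$. Give $X\times\mathbb R$ the maximum of the two metrics, fix $\tilde x\in X$, and put $\mathbb S_\rho:=\mathbb B(\tilde x,\rho)\times[-\rho,\rho]$. As in [2, 17], the aw-distance is defined by

$$d_\rho(F,G):=\sup_{z\in\mathbb S_\rho}\big|\operatorname{dist}(z,\operatorname{epi}F)-\operatorname{dist}(z,\operatorname{epi}G)\big|,\qquad d_{\rm aw}(F,G):=\int_0^\infty d_\rho(F,G)e^{-\rho}\,d\rho.$$

It is at most the Hausdorff distance between the epi-graphs, and $d_\rho\le e^\rho d_{\rm aw}$.

**2.1 Definition** (bounded stochastic program) *A bounded stochastic program consists of a function $f\in\text{lsc-fcns}(X)$ that is bounded below and a Borel function $g:X\times\Xi\to[0,1]$ that is lsc in its first argument. Its objective and optimal value under $P\in\mathcal P$ are*

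$$F_P(x):=f(x)+\int g(x,\xi)\,P(d\xi),\qquad v(P):=\inf F_P.$$

The function $f$ may take the value $\infty$ and thus encode constraints. By Fatou's lemma, $F_P$ is lsc.

We denote the total variation norm of a signed measure by $\|\cdot\|$ and put $d_{\rm TV}(P,Q):=\|P-Q\|/2$. Since $|F_P-F_Q|\le d_{\rm TV}(P,Q)$ on $\operatorname{dom}f$,

$$|v(P)-v(Q)|\le d_{\rm TV}(P,Q),\qquad d_{\rm aw}(F_P,F_Q)\le d_{\rm TV}(P,Q).\tag{1}$$

Let $P^\nu$ be the empirical distribution of $\nu$ independent observations from $P$. For a mapping $\Phi$ from $\mathcal P$ to a metric space $(M,\delta)$, the *SAA error* and the *minimax error* are

$$S_\Phi(\nu):=\sup_{P\in\mathcal P}\mathbb E\,\delta\big(\Phi(P^\nu),\Phi(P)\big),\qquad R_\Phi(m):=\inf_T\sup_{P\in\mathcal P}\mathbb E\,\delta\big(T(\xi_1,\dots,\xi_m),\Phi(P)\big).$$

Here $\xi_1,\dots,\xi_m$ are independent with law $P$, and $T$ ranges over all $M$-valued estimators, possibly randomized. Clearly, $R_\Phi\le S_\Phi$. We write $S_v,R_v$ for the optimal value and $S_{\rm aw},R_{\rm aw}$ for $P\mapsto F_P$ under the aw-distance. Abstract mappings and estimators are assumed to be such that these errors are measurable. The infima arising from Definition 2.1 are universally measurable.

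Throughout, $C$ denotes an absolute constant whose value may change, and logarithms are natural. We regard a Poisson process as a random counting measure and use its superposition and marking properties [9].

By a *convex functional* we mean a mapping $\varphi:\mathcal P\to[-1,1]$ of the form $\varphi(Q)=\sup_{h\in\mathcal H}\int h\,dQ$, where $\mathcal H$ is a family of bounded Borel functions. The main example is $Q\mapsto v(P)-v(Q)$ for a fixed $P$. The next facts are standard; part (ii) is Hoeffding's comparison [7].

**2.2 Lemma** (sampling) *Let $\varphi$ be a convex functional.*

(i) *The sequence $\mathbb E\varphi(P^\nu)$ is nonincreasing and bounded below by $\varphi(P)$.*

(ii) *Let $Q$ be the empirical distribution of a finite list, and let $Q'$ be that of $\nu$ entries drawn from it without replacement. Then $\mathbb E\varphi(Q')\le\mathbb E\varphi(Q^\nu)$.*

**Proof.** For (i), the mean of $P^\nu$ is $P$, and $P^{\nu+1}$ is the average of its leave-one-out versions. For (ii), draw $\nu$ entries with replacement and complete the set of drawn entries at random to a set of size $\nu$. This set is uniformly distributed. By symmetry, its empirical distribution is the conditional mean of $Q^\nu$ given the set. Jensen's inequality yields both parts. □

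## 3 Indistinguishable Distributions

An empirical distribution reveals itself by producing repeated observations. We now construct pairs of random distributions whose patterns of repetition nearly agree. The case $q=1$ below is used in Section 4, and the case $q=2$ in Section 5.

**3.1 Lemma** (matching weights) *Let $q\in\{1,2\}$, $L\in\mathbb N$, and $\kappa\ge8$. There are probability vectors $w^0,w^1$ on*

$$U:=\{0,\dots,q\}\cup\{\kappa j^2:j=1,\dots,L\}$$

*such that*

(i) *$\sum_uw^0_uu^r=\sum_uw^1_uu^r$ for $r=0,\dots,L$;*

(ii) *$w^1_0=w^0_1=0$;*

(iii) *$w^i_u\le4u^{-q}$ for $u\ge\kappa$ and $i=0,1$;*

(iv) *$w^0_2\le1/2+4/\kappa$ if $q=2$.*

**Proof.** See appendix. □

Given $P\in\mathcal P$ and $t>0$, take independent Poisson processes $\Pi^i_u$, $u\in U\setminus\{0\}$, with intensities $(tw^i_u/u)P$. Define

$$Z^i:=w^i_0P+\sum_{u>0}\frac ut\,\Pi^i_u,\qquad Q^i:=Z^i/\|Z^i\|,\qquad i=0,1,\tag{2}$$

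with $Q^i:=P$ if $Z^i=0$. Thus $w^i_u$ is the expected mass carried by points of weight $u/t$. We have

$$\mathbb E\|Z^i\|=1,\qquad\operatorname{Var}\|Z^i\|=\frac1t\sum_uuw^i_u\le\begin{cases}(1+4L)/t&\text{if }q=1,\\3/t&\text{if }q=2.\end{cases}\tag{3}$$

**3.2 Proposition** (indistinguishability) *Let $m\ge2$, $L=\lceil2\log m\rceil$, $\kappa\ge8$, $q\in\{1,2\}$, and $t\ge32\kappa mL$. Given $Z^i$, let $\boldsymbol\xi^i$ consist of $m$ independent observations from $Q^i$. Then the unconditional laws of $\boldsymbol\xi^0$ and $\boldsymbol\xi^1$ are within $8/m$ in the distance $d_{\rm TV}$.*

**Proof.** Given $Z^i$, let $Y^i$ be a Poisson process with intensity $2mZ^i$, and put $x_u:=2mu/t$. One obtains $Y^i$ by copying each point of $\Pi^i_u$ an independent Poisson$(x_u)$ number of times and adding a Poisson process with intensity $2mw^i_0P$. Group the points by their number of copies. By marking and superposition, $Y^i=\sum_{k\ge1}kY^i_k$, where the $Y^i_k$ are independent Poisson processes with intensities $\lambda^i_kP$ and

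$$\lambda^i_k=\frac{2m}k\sum_{u\in U}w^i_u\,e^{-x_u}\frac{x_u^{k-1}}{(k-1)!}\qquad(0^0:=1).$$

We can therefore couple $Y^0$ and $Y^1$ so that they differ with probability at most $\sum_k|\lambda^0_k-\lambda^1_k|$.

Let $\Delta_r:=\sum_u(w^0_u-w^1_u)x_u^r$. By Lemma 3.1(i), $\Delta_r=0$ for $r\le L$. Moreover, $x_u\le2m\kappa L^2/t\le L/16$, so $|\Delta_r|\le(L/16)^r$. Expanding the exponential and using $r!\ge(r/e)^r$ and $e^2<8$, we find

$$\sum_k|\lambda^0_k-\lambda^1_k|\le2m\sum_{k,l\ge0}\frac{|\Delta_{k+l}|}{k!\,l!}\le2m\sum_{r>L}\frac{(L/8)^r}{r!}\le2m\sum_{r>L}e^{-r}\le\frac2m.$$

Given $Z^i$ and $\|Y^i\|$, the points of $Y^i$, listed in random order, are independent with law $Q^i$. We may thus take $\boldsymbol\xi^i$ to be the first $m$ of them whenever $\|Y^i\|\ge m$. The count $\|Y^i\|$ has mean $2m$ and variance $2m+4m^2\operatorname{Var}\|Z^i\|$. By Chebyshev's inequality and (3),

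$$\mathbb P(\|Y^i\|<m)\le2/m+20L/t\le3/m.$$

The three exceptional probabilities add up to at most $8/m$. □

## 4 Distance Estimates

The first comparison needs only Lipschitz continuity in the distribution. In view of (1), it applies to the aw-distance for every bounded stochastic program.

**4.1 Theorem** (comparison in the aw-distance) *Suppose that $\delta(\Phi(P),\Phi(Q))\le d_{\rm TV}(P,Q)$ for all $P,Q\in\mathcal P$. Then, for $m\ge2$ and $\nu\ge1$,*

$$S_\Phi(\nu)\le2R_\Phi(m)+C\Big(\frac{m\log m}\nu+\frac1m\Big).$$

**Proof.** Let $L=\lceil2\log m\rceil$ and $\kappa=\nu/(32mL)$. Since $S_\Phi\le1$, we may assume that $\kappa\ge8$. Fix $P$ and use (2) with $q=1$ and $t=\nu$.

By Lemma 3.1(ii) and (iii), both $w^0_0$ and $w^1_1$ are at least $1-7/\kappa$. Consequently, $\mathbb E\|Z^0-P\|\le14/\kappa$. Take one sequence of independent observations from $P$. Form $P^\nu$ from its first $\nu$ terms and $\Pi^1_1$ from its first $K$ terms, where $K$ is an independent Poisson$(\nu w^1_1)$ variable. Then

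$$\mathbb E\|Z^1-P^\nu\|\le\mathbb E|K-\nu|/\nu+7/\kappa\le\nu^{-1/2}+14/\kappa.$$

Normalization at most doubles the norm distance to a probability measure, so

$$\mathbb E\,d_{\rm TV}(Q^0,P)\le14/\kappa,\qquad\mathbb E\,d_{\rm TV}(Q^1,P^\nu)\le\nu^{-1/2}+14/\kappa.$$

Let $T$ be an estimator with worst-case error $R$ from $m$ observations, and put $h:=\min\{1,\delta(T,\Phi(P))\}$. The triangle inequality gives $\mathbb Eh(\boldsymbol\xi^0)\le R+14/\kappa$. By Proposition 3.2, $\mathbb Eh(\boldsymbol\xi^1)\le R+14/\kappa+8/m$. Since $\delta(\Phi(Q^1),\Phi(P))\le1$,

$$\delta\big(\Phi(P^\nu),\Phi(P)\big)\le d_{\rm TV}(P^\nu,Q^1)+\delta\big(\Phi(Q^1),T(\boldsymbol\xi^1)\big)+h(\boldsymbol\xi^1).$$

The expectation of the right-hand side is at most $2R+28/\kappa+8/m+\nu^{-1/2}$. It remains to note that $\nu^{-1/2}\le m/\nu+1/m$ and to take the infimum over $T$. □

**4.2 Corollary** (distribution-free law of large numbers) *For every bounded stochastic program, the following hold.*

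(i) *$S_{\rm aw}(\nu)\to0$ if and only if $R_{\rm aw}(m)\to0$.*

(ii) *If $D>2$ and $R_{\rm aw}(m)=O((m\log m)^{-1/(D-1)})$, then $S_{\rm aw}(\nu)=O(\nu^{-1/D})$.*

**Proof.** For (i), let $\nu$ and then $m$ tend to infinity in Theorem 4.1, and recall that $R_{\rm aw}\le S_{\rm aw}$. For (ii), choose $m$ with $m\log m$ of order $\nu^{(D-1)/D}$. □

The argument behind [17, Theorem 4.3] turns this into a statement about solutions.

**4.3 Corollary** (approximation of near-optimal solutions) *Consider a bounded stochastic program with $\inf f=0$ and $X=\mathbb B(\tilde x,\rho)$ compact, where $\rho\ge1$. Suppose that*

$$\varepsilon\in(0,1/2],\qquad m\ge1/\varepsilon,\qquad R_{\rm aw}(m)\le\varepsilon,\qquad\nu\ge\varepsilon^{-1}m\log m.$$

*For every $P$, there is a random variable $\eta$ with $\mathbb E\eta\le Ce^\rho\varepsilon$ such that each minimizer of $F_{P^\nu}$ is within distance $\eta$ of a point $y$ with $F_P(y)\le v(P)+2\eta$.*

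**Proof.** Let $\eta=d_\rho(F_{P^\nu},F_P)$. Theorem 4.1 bounds its mean. Both objectives attain their minima at points of their epi-graphs that lie in $\mathbb S_\rho$. Hence $v(P^\nu)\le v(P)+\eta$. If $x$ minimizes $F_{P^\nu}$, then by compactness $(x,v(P^\nu))$ is within $\eta$ of a point $(y,y_0)\in\operatorname{epi}F_P$. Thus $F_P(y)\le y_0\le v(P)+2\eta$. □

## 5 Value Estimates

Theorem 4.1 loses a power of the accuracy. For optimal values, concavity in the distribution removes this loss.

Fix $P\in\mathcal P$ and a convex functional $\varphi$ with $\varphi(P)=0$. Extend it to finite measures by $\bar\varphi(Z):=\sup_{h\in\mathcal H}\int h\,dZ$. The extension is subadditive and positively homogeneous. With $\Pi_t$ a Poisson process with intensity $tP$, put

$$b(\nu):=\mathbb E\varphi(P^\nu),\qquad\beta(t):=\mathbb E\bar\varphi(\Pi_t/t).$$

If $K$ is Poisson$(t)$, then

$$\beta(t)=\sum_{k\ge1}\mathbb P(K=k)\,\frac kt\,b(k)=\mathbb E\,b(K+1).\tag{4}$$

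By Lemma 2.2(i), $0\le\beta\le1$. The monotonicity of $b$ and Markov's inequality give $b(\nu)\le2\beta(\nu/2)$.

**5.1 Proposition** (contraction of the bias) *Let $a\in(0,1/2)$, $\tau=1/2-a$, $\kappa=256\tau^{-4}$, and $t_m=32\kappa m\lceil2\log m\rceil$. Put $M(t):=\sup_{0<s\le t}s^a\beta(s)$. Then, for $m\ge2$ and $t\ge t_m$,*

$$t^a\beta(t)\le t^a\Big(2R_\varphi(m)+\frac{16}m+\frac4{\sqrt t}\Big)+\Big(1-\frac\tau2\Big)M(t).$$

**Proof.** Use (2) with $q=2$ and $L=\lceil2\log m\rceil$.

We first bound $\mathbb E\bar\varphi(Z^1)$ from below. Give each point of $\Pi_t$, independently, the mark $u\in U\setminus\{0\}$ with probability $w^1_u/u$, and the mark $0$ otherwise. This is possible because every such $u$ is at least $1$. The points with mark $u>0$ have the law of $\Pi^1_u$. The mean mark is $1$ because $w^1_0=0$. Under this coupling, $\mathbb E[Z^1\mid\Pi_t]=\Pi_t/t$, and Jensen's inequality yields

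$$\beta(t)\le\mathbb E\bar\varphi(Z^1).\tag{5}$$

Next, we compare $Z^1$ with $Z^0$. Let $T$ estimate $\varphi$ with worst-case error $R$ from $m$ observations. Truncation to $[-1,1]$ does not increase the error. After truncation, Proposition 3.2 gives $\mathbb ET(\boldsymbol\xi^1)\le\mathbb ET(\boldsymbol\xi^0)+16/m$. Also, $|\mathbb ET(\boldsymbol\xi^i)-\mathbb E\varphi(Q^i)|\le R$. By homogeneity and (3),

$$\mathbb E|\bar\varphi(Z^i)-\varphi(Q^i)|\le\mathbb E\big|\|Z^i\|-1\big|\le\sqrt{3/t}.$$

Taking the infimum over $T$, we conclude that

$$\mathbb E\bar\varphi(Z^1)\le\mathbb E\bar\varphi(Z^0)+2R_\varphi(m)+16/m+4/\sqrt t.\tag{6}$$

Finally, we bound $\mathbb E\bar\varphi(Z^0)$ from above. For $u>0$ with $w^0_u>0$, the term indexed by $u$ in (2) has the law of $w^0_u\Pi_s/s$, where $s=tw^0_u/u\le t$. Subadditivity and $\varphi(P)=0$ give

$$\mathbb E\bar\varphi(Z^0)\le\sum_{u>0,\ w^0_u>0}w^0_u\,\beta(tw^0_u/u)\le t^{-a}M(t)\sum_{u>0}(w^0_u)^{1-a}u^a.$$

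By Lemma 3.1(ii)–(iv), the last sum is at most

$$2^{-2\tau}\Big(1+\frac8\kappa\Big)+4\sum_{j\ge1}(\kappa j^2)^{-1/2-3\tau}\le1-\tau+\frac8\kappa+\frac4{\tau\sqrt\kappa}\le1-\frac\tau2.$$

Here we used $2^{-2\tau}\le1-\tau$ and $\sum_jj^{-1-6\tau}\le1/\tau$, both valid for $0<\tau\le1/2$. Together with (5) and (6), this proves the claim. □

We can now state the main result.

**5.2 Theorem** (approximation of optimal value) *For every bounded stochastic program, $a\in(0,1/2)$, and $\nu\ge2$,*

$$S_v(\nu)\le\frac C{(1/2-a)^3}\;\nu^{-a}\Big(1+\max_{m\ge2,\ m\log m\le\nu}(m\log m)^aR_v(m)\Big).$$

*For a convex functional $\varphi$ with $\varphi(P)=0$, the same bound holds for $\mathbb E\varphi(P^\nu)$, with $R_\varphi$ in place of $R_v$.*

**Proof.** We start with the second assertion. Let $A$ be the expression in large parentheses, and use the notation of Proposition 5.1.

If $t<t_2$, then $t^a\beta(t)\le C\sqrt\kappa$. If $t_2\le t\le\nu$, choose $m\ge2$ with $t_m\le t<t_{m+1}$. Then $m\log m\le\nu$ and $t\le C\kappa m\log m$, so

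$$t^a\big(2R_\varphi(m)+16/m+4/\sqrt t\big)\le C\sqrt\kappa\,A.$$

Proposition 5.1 now gives $M(\nu)\le C\sqrt\kappa A+(1-\tau/2)M(\nu)$. Since $M(\nu)$ is finite, $M(\nu)\le C\tau^{-3}A$. The assertion follows from $b(\nu)\le2\beta(\nu/2)$.

For the first assertion, fix $P$ and take $\varphi=v(P)-v(\cdot)$, for which $R_\varphi=R_v$. By (1), changing one observation changes $v(P^\nu)$ by at most $1/\nu$. The Efron-Stein inequality [3] gives $\operatorname{Var}v(P^\nu)\le1/\nu$. Hence

$$\mathbb E|v(P^\nu)-v(P)|\le b(\nu)+\nu^{-1/2},\tag{7}$$

and we take the supremum over $P$. □

In particular, if $0<a<1/2$ and $R_v(m)=O(m^{-a})$, then $S_v(\nu)=O((\nu^{-1}\log\nu)^a)$. If $R_v(m)=O(m^{-1/2})$, the choice $a=1/2-1/\log\nu$ gives $S_v(\nu)=O(\nu^{-1/2}\log^{7/2}\nu)$. We do not claim that this last power of the logarithm is sharp.

For $0<a<1/2$, the logarithm in the theorem cannot be removed, as a known example shows. Let $\Xi=\mathbb N$, let $X$ be the set of probability vectors with the $\ell^1$ metric, and put

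$$f(x)=\frac a{1+a}\sum_ix_i^{1+a},\qquad g(x,\xi)=1-x_\xi^a.$$

For $P=(p_i)$, the minimizer is $x=P$, and $v(P)=1-(1+a)^{-1}\sum_ip_i^{1+a}$. Jiao, Venkat, Han, and Weissman [8] estimate this power sum with mean squared error $O((m\log m)^{-2a})$, regardless of the size of the support. Thus $R_v(m)=O((m\log m)^{-a})$. On the other hand, the power sum of $P^\nu$ is at least $\nu^{-a}$, while that of a uniform distribution on many points is arbitrarily small. Hence $S_v(\nu)\ge\nu^{-a}/(1+a)$.

Proposition 5.1 also converts the bias of SAA at one distribution into a lower bound for all estimators.

**5.3 Theorem** (lower bound from a single distribution) *Consider a bounded stochastic program and $a\in(0,1/2)$. Suppose that some $P\in\mathcal P$ and $c_1,c_2>0$ satisfy*

$$c_1\nu^{-a}\le v(P)-\mathbb E\,v(P^\nu)\le c_2\nu^{-a}\quad\text{for all }\nu\in\mathbb N.$$

*Then there is $c>0$, depending only on $a,c_1,c_2$, such that $R_v(m)\ge c(m\log m)^{-a}$ for all $m\ge2$.*

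**Proof.** Take $\varphi=v(P)-v(\cdot)$. By (4), Jensen's inequality, and $\mathbb E(K+1)^{-1}\le1/t$,

$$c_1(t+1)^{-a}\le\beta(t)\le c_2t^{-a}.$$

Fix $a'\in(a,1/2)$, and let $\tau$, $t_m$, and $M$ correspond to $a'$ in Proposition 5.1. Then $M(t_m)\le c_2t_m^{a'-a}$, while $M(t)\ge(c_1/2)t^{a'-a}$ for $t\ge1$. There is thus a constant $\Lambda>1$, independent of $m$, such that $t:=\Lambda t_m$ has $M(t)>M(t_m)$.

The supremum defining $M(t)$ can then be restricted to $[t_m,t]$. On that interval, Proposition 5.1 applies and yields

$$M(t)\le t^{a'}\big(2R_v(m)+20/\sqrt m\big)+(1-\tau/2)M(t).$$

Consequently, $2R_v(m)+20/\sqrt m\ge(\tau c_1/4)(\Lambda t_m)^{-a}$. Since $a<1/2$, this proves the claim for large $m$. The monotonicity of $R_v$ covers the remaining $m$. □

For example, give $\Xi=[0,1]^n$, $n\ge3$, the maximum norm and let $P_0$ be uniform. Let $X$ consist of the $1$-Lipschitz functions $x:\Xi\to[0,1]$, with the uniform metric. Put $f(x)=\int x\,dP_0$ and $g(x,\xi)=1-x(\xi)$. Then $1-v(P)$ is the Wasserstein distance from $P$ to $P_0$, and the bias at $P_0$ has exact order $\nu^{-1/n}$ [5]. Theorem 5.3 gives a lower bound of order $(m\log m)^{-1/n}$, the order obtained for Wasserstein distances in [14].

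We next identify the minimax exponent. For a nonnegative sequence $u$, let

$$\alpha(u):=\min\Big\{\frac12,\ \liminf_{\nu\to\infty}\frac{-\log u(\nu)}{\log\nu}\Big\}.$$

The cap at $1/2$ hides nothing for optimal values. If $v$ is constant, both errors vanish. Otherwise, Le Cam's two-point argument along a segment in $\mathcal P$ shows that $R_v(m)$ is at least of order $m^{-1/2}$.

The exponent can also be read off from finite lists. Define

$$H(\nu):=\sup_{\xi_1,\dots,\xi_{2\nu}}\mathbb E\sup_{x\in\operatorname{dom}f}\Big\{\frac1{2\nu}\sum_{i=1}^{2\nu}\sigma_ig(x,\xi_i)-\big(F_Q(x)-v(Q)\big)\Big\},$$

where $Q$ is the empirical distribution of the list and $\sigma$ is uniform over the sign vectors with sum zero. This is a Rademacher average in which each decision is penalized by its optimality gap.

**5.4 Corollary** (minimax exponent) *Every bounded stochastic program has $\alpha(R_v)=\alpha(S_v)$. If $X$ is compact, both equal $\alpha(H)$.*

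**Proof.** We have $R_v\le S_v\le1$. If $0<a<\alpha(R_v)$, then $(m\log m)^aR_v(m)$ is bounded, and Theorem 5.2 gives $\alpha(S_v)\ge a$. This proves the first equality.

The inner supremum in $H(\nu)$ equals $v(Q)-v(Q')$, where $Q'$ is the empirical distribution of the entries with $\sigma_i=-1$. Lemma 2.2(ii) therefore gives $H\le S_v$. Conversely, the bias $b(\nu)=v(P)-\mathbb Ev(P^\nu)$ satisfies $b(\nu)-b(2\nu)\le H(\nu)$ by exchangeability.

The functions $F_{P^\nu}$ epi-converge to $F_P$ almost surely [1]. If $X$ is compact, their infima converge as well, so $b(\nu)\to0$ by bounded convergence. Hence $b(\nu)\le\sum_{k\ge0}H(2^k\nu)$ for every $P$. By (7), $\alpha(S_v)\ge\alpha(H)$. □

The conclusion extends to whole families of optimal values. Examples include a Moreau or Pasch-Hausdorff envelope of $F_P$ with a fixed parameter, evaluated on a countable dense subset of $X$.

**5.5 Theorem** (approximation of value functions) *Let $(f_z,g)$ be bounded stochastic programs with optimal values $v_z$, where $z$ ranges over a countable set. Let $\Phi(P)=(v_z(P))_z$, with errors measured in the supremum norm. If $0<a<1/2$ and $R_\Phi(m)\le A(m\log m)^{-a}$ for all $m\ge2$, then*

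$$S_\Phi(\nu)\le C_a(1+A)\nu^{-a}\quad\text{for all }\nu\in\mathbb N,$$

*where $C_a$ depends only on $a$.*

**Proof.** For each $P$, the mapping $\varphi_P(Q):=\sup_z\{v_z(P)-v_z(Q)\}$ is a convex functional that vanishes at $P$. An estimator $(T_z)_z$ of $\Phi$ yields the estimator $\sup_z\{v_z(P)-T_z\}$ of $\varphi_P$, with no larger error. Theorem 5.2 gives

$$\mathbb E\varphi_P(P^\nu)\le u(\nu):=C'_a(1+A)\nu^{-a}\quad\text{for all }P\text{ and }\nu.$$

This bounds the downward deviations.

For the upward deviations, write $P^{2\nu}=(P^\nu+\tilde P^\nu)/2$. By concavity,

$$v_z(P^\nu)-v_z(P^{2\nu})\le v_z(P^{2\nu})-v_z(\tilde P^\nu)\le\varphi_{P^{2\nu}}(\tilde P^\nu).$$

Given the unordered sample, $\tilde P^\nu$ is obtained by drawing without replacement. By Lemma 2.2(ii), the last expression has mean at most $u(\nu)$. Telescoping yields

$$\mathbb E\sup_z\{v_z(P^\nu)-v_z(P)\}\le\sum_{k<l}u(2^k\nu)+S_\Phi(2^l\nu).$$

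The last term vanishes as $l\to\infty$ by Theorem 4.1, and the series is geometric. Both one-sided suprema have negative parts bounded by $|v_{z_0}(P^\nu)-v_{z_0}(P)|$ for any fixed index $z_0$. The mean of this quantity is at most $u(\nu)+\nu^{-1/2}$ by (7). Adding these bounds completes the proof. □

## 6 Construction of Extremal Problems

One might expect Theorem 4.1 to admit the same improvement as Theorem 5.2. It does not. The aw-distance allows horizontal displacement, and a low point of an epi-graph can hide a nearby difficult subproblem until the accuracy is high enough to separate them.

**6.1 Theorem** (sharpness in the aw-distance) *For every $D>3$, there is a bounded stochastic program with $X=[0,1]$, $\tilde x=0$, $\Xi=\mathbb N$, and $f=0$ such that*

$$S_{\rm aw}(\nu)\asymp\nu^{-1/D},\qquad R_{\rm aw}(m)\asymp(m\log m)^{-1/(D-1)},$$

*with constants depending only on $D$.*

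The subproblems are as follows. Let $\ell(s):=s+(1-s)\log(1-s)$, which satisfies $s^2/2\le\ell(s)\le s^2$ on $[0,1]$. For $k>0$ and $P=(p_i)$, put

$$A_k:=\Big\{y\in[0,1]^{\mathbb N}:\sum_i\ell(y_i)\le k\Big\},\qquad\psi_k(P):=\max_{y\in A_k}\sum_ip_iy_i.$$

The set $A_k$ is compact in the product topology and lies in the $\ell^2$ ball of radius $\sqrt{2k}$. SAA needs about $k/\varepsilon^2$ observations to estimate $\psi_k$ within $\varepsilon$. Far fewer can suffice. The estimator below is a variant of the smoothed Good-Toulmin estimator of Orlitsky, Suresh, and Wu [15].

**6.2 Lemma** (estimation beyond the sample size) *Let $c\in(0,1/64)$, $m\ge2$, and $\varepsilon\in(0,1]$. Let $\mathcal K\subset(0,c\varepsilon m\log m]$ be a nonempty set with $|\mathcal K|(\lceil1/\varepsilon\rceil+1)\le m$. There are estimators $\hat\psi_k\in[0,1]$, based on $m$ observations, such that for every $P$,*

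$$\mathbb E\max_{k\in\mathcal K}|\hat\psi_k-\psi_k(P)|\le2\varepsilon+Cm^{32c-1/2}\sqrt{\log m}.$$

**Proof.** See appendix. □

**Proof of Theorem 6.1.** For $j\in\mathbb N$, let $k_j=2^{j(D-2)}$ and choose a Cantor set $X_j\subset[2^{-j},2^{-j}+2^{-j^2-2}]$. Every nonempty compact metric space is a continuous image of a Cantor set, so there is a continuous surjection $y^j:X_j\to A_{k_j}$. Define

$$g(0,\xi)=0,\qquad g(x,\xi)=1-y^j(x)_\xi\ \text{ for }x\in X_j,\qquad g(x,\xi)=1\ \text{ otherwise}.$$

This function is lsc in $x$, and $\min_{X_j}F_P=1-\psi_{k_j}(P)$. The distance from $X_j$ to $0$ and to every other $X_i$ is at least $2^{-j-2}$.

*Lower bound for SAA.* Let $j\ge1$ be the smallest integer with $2^{jD}\ge\nu$. Let $P$ be uniform on so many points that $\psi_{k_j}(P)\le2^{-j-1}$. The vector equal to $2^{-j}$ at the observed points and zero elsewhere belongs to $A_{k_j}$. Hence $(x,1-2^{-j})\in\operatorname{epi}F_{P^\nu}$ for some $x\in X_j$. This point lies in $\mathbb S_1$ and has distance at least $2^{-j-2}$ from $\operatorname{epi}F_P$. Therefore,

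$$S_{\rm aw}(\nu)\ge e^{-1}2^{-j-2}\ge\nu^{-1/D}/(8e).\tag{8}$$

*Upper bound for the minimax error.* Choose $c>0$ with $32c<1/2-1/(D-1)$. Let $m$ be large and put $\varepsilon=(cm\log m)^{-1/(D-1)}$. We define an lsc estimator $\hat F$. Set $\hat F(0)=0$ and $\hat F=1$ outside $\{0\}\cup\bigcup_jX_j$. On $X_j$, there are three cases.

(a) If $k_j\le\varepsilon^2m$, set $\hat F=F_{P^m}$. On the union of these sets, $|\hat F-F_P|\le\sqrt{2\varepsilon^2m}\,\|P^m-P\|_{\ell^2}$. The right-hand side has mean at most $\sqrt2\,\varepsilon$.

(b) If $k_j>\varepsilon^2m$ and $2^{-j}\ge\varepsilon$, set $\hat F=1-\hat\psi_{k_j}$. There are at most $\log_2(1/\varepsilon)$ such indices, and $k_j\le\varepsilon^{2-D}=c\varepsilon m\log m$. By Lemma 6.2, the largest error in these estimates has mean $O(\varepsilon)$. Since $D>3$, the number $\varepsilon^2m$ exceeds a positive power of $m$. Thus $j$ is at least of order $\log m$, and $\operatorname{diam}X_j\le\varepsilon$. The parts of the two epi-graphs over $X_j$ are then within Hausdorff distance $\max\{\varepsilon,|\hat\psi_{k_j}-\psi_{k_j}(P)|\}$.

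(c) Otherwise, $2^{-j}<\varepsilon$, and we set $\hat F=1$. Over $X_j$, both epi-graphs lie within $2\varepsilon$ of the ray $\{0\}\times[0,\infty)$, which they both contain.

The expected Hausdorff distance between $\operatorname{epi}\hat F$ and $\operatorname{epi}F_P$ is thus $O(\varepsilon)$, uniformly in $P$. This proves the upper bound on $R_{\rm aw}$.

*The remaining bounds.* Corollary 4.2(ii) gives the upper bound on $S_{\rm aw}$. Insert (8) into Theorem 4.1 with $\nu=\lceil\Lambda(m\log m)^{D/(D-1)}\rceil$, where $\Lambda$ is a large constant. For large $m$, the terms $m\log m/\nu$ and $1/m$ are absorbed by the left-hand side. This gives the lower bound on $R_{\rm aw}$, and monotonicity extends it to all $m\ge2$. □

Corollary 4.2(ii) is therefore sharp for every $D>3$. We do not know whether it is sharp for $2<D\le3$.

## Appendix

**Proof of Lemma 3.1.** Let

$$\omega(s)=\prod_{j=1}^L\Big(1-\frac s{\kappa j^2}\Big),\qquad\Omega(s)=s(s-1)\cdots(s-q)\,\omega(s).$$

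The zeros of $\Omega$ are simple and form the set $U$. Lagrange interpolation gives $\sum_{u\in U}u^r/\Omega'(u)=0$ for $0\le r\le L+q-1$. The signs of $\Omega'(u)$ alternate along $U$.

Let $U^0$ consist of the zeros at which $\Omega'$ has the same sign as at $0$, and let $U^1=U\setminus U^0$. The case $r=0$ shows that $W:=\sum_{u\in U^i}1/|\Omega'(u)|$ does not depend on $i$. Put $w^i_u=1/(W|\Omega'(u)|)$ for $u\in U^i$, and $w^i_u=0$ otherwise. Items (i) and (ii) follow.

Since $|\Omega'(1)|=\omega(1)\le1$, we have $W\ge1$. For $u=\kappa j^2$,

$$u\,|\omega'(u)|=\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L-j)!\,(L+j)!}{2(L!)^2}\ge\frac12.$$

Hence $|\Omega'(u)|\ge(u-1)\cdots(u-q)/2\ge u^q/4$, because $u\ge8$. This proves (iii).

For $q=2$, we have $|\Omega'(2)|=2\omega(2)$ and $\omega(2)\ge1-(2/\kappa)\sum_jj^{-2}\ge1-4/\kappa$. Since $\kappa\ge8$, this gives (iv). □

**Proof of Lemma 6.2.** We proceed in three steps.

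*Step 1: Extrapolation.* Let $s>0$ and $\theta\ge2$. We construct numbers $c_n$, with $c_0=1$ and $|c_n|\le e^{2\theta s}$, such that a Poisson$(x)$ variable $Y$ satisfies

$$|\mathbb Ec_Y-e^{-sx}|\le e^{-\theta/2}\min\{1,(sx)^2\}\quad\text{for all }x\ge0.\tag{9}$$

If $s\le1$, take $c_n=(1-s)^n$, for which the left-hand side is zero. If $s>1$, let $J$ be a random positive integer with

$$\mathbb P(J=n)=\frac1N\,\frac{n!\,(4\theta)^n}{(2n)!},$$

where $N$ is the normalizing constant. Put $c_n=(1-s)^n\mathbb P(J\ge n)$. The inequalities $2^n\le\binom{2n}n\le4^n$ imply that $N\ge e^\theta-1$ and $|c_n|\le\mathbb Es^J\le e^{2\theta s}$.

We have $\mathbb Ec_Y=e^{-x}G((s-1)x)$, where $G(y)=\mathbb E\sum_{n\le J}(-y)^n/n!$. This function satisfies $G(0)=1$ and

$$G'(y)+G(y)=\mathbb E\frac{(-y)^J}{J!}=\frac{\cos(2\sqrt{\theta y})-1}N.$$

It follows that

$$|G(y)-e^{-y}|\le\frac1N\int_0^ye^{z-y}\min\{2,2\theta z\}\,dz\le\frac\theta{e^\theta-1}\min\{1,y^2\}.$$

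Since $\theta/(e^\theta-1)\le e^{-\theta/2}$, this proves (9).

*Step 2: Bias.* For $p\ge0$ and $\lambda>0$, the maximum of $py-\lambda\ell(y)$ over $y\in[0,1]$ is $p-\lambda(1-e^{-p/\lambda})$. Lagrangian duality applies because $y=0$ is strictly feasible. It gives

$$\psi_k(P)=\inf_{\lambda\ge0}\{\lambda k+V(\lambda)\},\qquad V(\lambda):=1-\lambda\sum_i(1-e^{-p_i/\lambda}),\quad V(0):=1.$$

The function $V$ is continuous, nonnegative, and nonincreasing. In particular, the infimum may be restricted to $\lambda\le1/k$. For $\lambda>0$,

$$-V'(\lambda)=\sum_i\big(1-(1+p_i/\lambda)e^{-p_i/\lambda}\big)\ge\frac{W(\lambda)}4,\qquad W(\lambda):=\sum_i\min\{1,(p_i/\lambda)^2\}.$$

Consider for now a Poisson$(m/2)$ number of observations. The counts $Y_i$ of the points $i\in\mathbb N$ are then independent and Poisson$(mp_i/2)$.

Fix $k\in\mathcal K$ and let $\lambda_r=r\varepsilon/k$. For $1\le r\le\lceil1/\varepsilon\rceil+1$, apply Step 1 with $s=2/(m\lambda_r)$ and $\theta=8r$, and define the finite sum

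$$\hat V_{k,r}:=1-\lambda_r\sum_i(1-c_{Y_i}).$$

By (9),

$$|\mathbb E\hat V_{k,r}-V(\lambda_r)|\le re^{-4r}\lambda_1W(\lambda_r)\le\lambda_1W(\lambda_r)/16.$$

On $(0,2\lambda_r]$, we have $-V'\ge W(2\lambda_r)/4\ge W(\lambda_r)/16$. Therefore,

$$V(\lambda_{r+1})\le\mathbb E\hat V_{k,r}\le V(\lambda_{r-1}).$$

The first inequality gives $r\varepsilon+\mathbb E\hat V_{k,r}\ge\psi_k(P)-\varepsilon$ for every $r$. For $\lambda\le1/k$ and $r=\lceil\lambda/\lambda_1\rceil+1$, the second gives $r\varepsilon+\mathbb E\hat V_{k,r}\le\lambda k+V(\lambda)+2\varepsilon$. Hence

$$\big|\min_r\{r\varepsilon+\mathbb E\hat V_{k,r}\}-\psi_k(P)\big|\le2\varepsilon.\tag{10}$$

*Step 3: Fluctuations.* We have $2\theta s=32k/(\varepsilon m)\le32c\log m$. Adding one observation changes $\hat V_{k,r}$ by at most $B:=4m^{32c-1}$. Indeed, if $s>1$, then $\lambda_r<2/m$ and $|c_n|\le m^{32c}$. If $s\le1$, the change is at most $\lambda_rs=2/m$.

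Condition on the total number $n$ of observations. There are at most $m$ pairs $(k,r)$. By the bounded differences inequality [3], the largest deviation of the $\hat V_{k,r}$ from their conditional means has expectation at most $CB\sqrt{n\log m}$. Each conditional mean is $B$-Lipschitz in $n$, and $n$ has mean and variance $m/2$. Thus

$$\mathbb E\max_{k,r}|\hat V_{k,r}-\mathbb E\hat V_{k,r}|\le CB\sqrt{m\log m}.\tag{11}$$

Let $\hat\psi_k$ be the truncation to $[0,1]$ of $\min_r\{r\varepsilon+\hat V_{k,r}\}$. Given only $m$ observations, draw the Poisson number $n$ and use the first $n$ of them. If $n>m$, which has probability at most $2/m$, return zero. The lemma follows from (10) and (11). □
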